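# Greedy matrices for arbitrary families of (0,1) objectives

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Hoffman, Kolen and Sakarovitch determined the (0,1)-matrices $A$ for which the greedy solution of $\max\{by \mid yA\le c,\ 0\le y\le d\}$ is optimal for all $c,d\ge0$ and all $b_1\ge\dots\ge b_n\ge0$. We replace this cone of objectives by the cone generated by an arbitrary family of (0,1)-vectors. For a (0,1)-matrix $A$, the lexicographic solution is optimal throughout the cone, for all $c,d\ge0$, if and only if $A$ avoids two explicit series of submatrices: paths of the wrong parity and odd cycles with a stem. Such a solution can be chosen integer for all integer $c,d\ge0$ if and only if, in addition, the rows in the support of each generator form a balanced matrix. In this integer case the covering problem has an integer optimal solution for every integer $b$ in the cone, and the matrices can be recognized in polynomial time. The greedy theorem and the covering and packing theorems for balanced matrices are special cases.

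KEY WORDS & PHRASES: *greedy algorithm, balanced matrices, lexicographic optimization, total dual integrality*

## 1. INTRODUCTION

A *cycle matrix* is the edge-vertex incidence matrix of a cycle of length at least three. The (0,1)-matrices without a cycle submatrix of odd order are called *balanced*, and those without any cycle submatrix are called *totally balanced*. For an $n\times m$ matrix $A=(a_{ij})$ and vectors $c,d\ge0$ we study the dual pair of linear programs

$$\text{(P)}\qquad \min\{cx+dz \mid Ax+z\ge b,\ x\ge0,\ z\ge0\},$$

$$\text{(D)}\qquad \max\{by \mid yA\le c,\ 0\le y\le d\}.$$

The *greedy algorithm* for (D) makes $y_1,y_2,\dots,y_n$ in turn as large as possible. HOFFMAN, KOLEN & SAKAROVITCH [8, Theorem 2.14] proved that for a (0,1)-matrix this is optimal for all $c,d\ge0$ and $b_1\ge\dots\ge b_n\ge0$ exactly when there is no $3\times2$ submatrix with first row $(1,1)$ and other rows $(1,0)$ and $(0,1)$. They call such matrices *greedy*, and show that (P) then has an integer optimal solution for each such integer $b$.

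That theorem requires a linear order of the rows. If some components of $b$ are equal, breaking the ties may lose a good deal.

**EXAMPLE 1.1.** Take the tree with unit edges $\{4,i\}$ and $\{i,i+4\}$, $i=1,2,3$. Facilities can be opened at the vertices $4,1,2,3$, and each serves the vertices within distance one. Vertex $i$ asks for $b_i$ facilities, and a penalty $d_i$ is paid for each one missing. This is problem (P), for which we take the data

$$A=\begin{bmatrix}1&1&0&0\\1&0&1&0\\1&0&0&1\\1&1&1&1\\0&1&0&0\\0&0&1&0\\0&0&0&1\end{bmatrix},\qquad \begin{aligned}b&=(2,2,2,1,1,1,1),\\ c&=(3,2,2,2),\\ d&=(2,2,2,1,1,1,1).\end{aligned}$$

The matrix is totally balanced (see [8, Example 1.1]), but its first four rows have determinant $\pm2$. However the ties in $b$ are broken, the greedy algorithm finds the value 8, whereas $y=(1,1,1,0,1,1,1)$ has value 9. We shall see that nevertheless, for these $A$ and $b$, both programs have integer optimal solutions for all integer $c,d\ge0$. □

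Let $\mathcal F=\{I_1,\dots,I_p\}$, $p\ge1$, be any family of sets of rows of a (0,1)-matrix $A$. Let $b^t$ be the incidence vector of $I_t$, and let $K(\mathcal F)$ be the cone generated by $b^1,\dots,b^p$. A *common optimum* is a solution of (D) that is optimal for each $b^t$, and hence for every $b\in K(\mathcal F)$. We call $A$ *$\mathcal F$-greedy* if a common optimum exists for all $c,d\ge0$. The setting of [8] is $I_t=\{1,\dots,t\}$, $t=1,\dots,n$. Other nested families describe orders with ties, but we do not assume that $\mathcal F$ is nested.

A submatrix with one or two ones in every row can be read as a graph. Its columns are the vertices, its rows with two ones are the edges, and a row with a single one is a *mark* on a vertex. A *marked path* is a path with $k\ge1$ vertices and exactly two marks, one at each end. A *lasso* consists of an odd cycle, a path that meets the cycle only in its first vertex, and a single mark, on the last vertex of that path. This path may be just one vertex.

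Such a submatrix *fits* two sets $I,I'\in\mathcal F$ if its edges belong to $I\cap I'$ and each mark belongs to exactly one of $I,I'$. The following submatrices are called *forbidden*:

(1.2) a marked path that fits some $I,I'\in\mathcal F$, where either $k$ is even and the marks belong to the same set, or $k$ is odd and they belong to different sets;

(1.3) a lasso that fits some $I,I'\in\mathcal F$.

The smallest shapes are

$$\begin{bmatrix}1\\1\end{bmatrix},\qquad \begin{bmatrix}1&1\\1&0\\0&1\end{bmatrix},\qquad \begin{bmatrix}1&1&0\\0&1&1\\1&0&1\\1&0&0\end{bmatrix}.$$

Our main result, proved in Section 2, is that a (0,1)-matrix is $\mathcal F$-greedy if and only if it has no forbidden submatrix. No balancedness is assumed there. In Section 3 we prove that an integer common optimum exists for all integer $c,d\ge0$ if and only if there is no forbidden path and the rows of each $I_t$ form a balanced matrix. For this class we construct the solutions and give a polynomial-time recognition algorithm.

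The closest extension of [8] known to us is that of FAIGLE, HOFFMAN & KERN [5], who allow nonnegative matrices but keep the linear order. FARBER [6] independently used the greedy method for domination in strongly chordal graphs. At the other extreme, the single objective $b=(1,\dots,1)$ is treated by the theorems of BERGE [1] and FULKERSON, HOFFMAN & OPPENHEIM [7] on balanced matrices. CONFORTI, CORNUÉJOLS & TRUEMPER [3] connect balanced and totally unimodular matrices by bounding the size of the right-hand side, whereas our conditions depend on its level sets. SHERALI [10] describes the weights that reproduce the lexicographic optimum of one given program.

Our method of deleting one equation from a minimal counterexample is in the spirit of PADBERG [9] and TRUEMPER & CHANDRASEKARAN [11]. The recognition algorithm calls the balancedness test of CONFORTI, CORNUÉJOLS & RAO [2] or ZAMBELLI [12].

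## 2. THE LEXICOGRAPHIC ALGORITHM

Up to and including Corollary 2.4, $A$ may be any nonnegative real matrix and $b^1,\dots,b^p$ any real vectors. The counterpart of the greedy algorithm treats the objectives one at a time.

**ALGORITHM L**

```
begin Y := the set of feasible solutions of (D);
      for t := 1 step 1 to p
      do Y := the set of points of Y at which b^t y is largest od;
      choose any y in Y
end
```

If a common optimum exists, then after step $t$ the set $Y$ consists of the solutions that are optimal for each of $b^1,\dots,b^t$. So Algorithm L returns a common optimum whenever there is one. For $I_t=\{1,\dots,t\}$ it is the greedy algorithm.

For a set $R$ of rows, a set $C$ of columns and $T\subseteq\{1,\dots,p\}$, consider the homogeneous system

$$(2.1)\qquad f_i(x,\lambda):=\sum_{j\in C}a_{ij}x_j-\sum_{t\in T}b_i^t\lambda_t=0,\qquad i\in R.$$

We call $(R,C,T)$ an *obstruction* if $|T|\ge2$ and the real solutions of (2.1) are exactly the multiples of one vector whose components are all positive.

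We use two standard facts about the cone of nonnegative solutions of a homogeneous linear system. Every nonzero member is a sum of vectors on extreme rays. If $u\ne0$ lies on an extreme ray, then every real solution whose support is contained in that of $u$ is a multiple of $u$.

**LEMMA 2.2.** *Let $A$ be nonnegative. The vectors $b^1,\dots,b^p$ have a common optimum for all $c,d\ge0$ if and only if there is no obstruction. If $A$ is integer and has an obstruction, then there are integer $c,d\ge0$ without a common optimum.*

PROOF. Let $(R,C,T)$ be an obstruction with positive solution $(\bar x,\bar\lambda)$, and let $\bar y$ be the incidence vector of $R$. Put
$$d=2\bar y,\qquad c_j=(\bar yA)_j\quad(j\in C),\qquad c_j=(\bar yA)_j+1\quad(j\notin C).$$
These data are integer if $A$ is. Let $b=\sum_{t\in T}\bar\lambda_tb^t$. Every feasible $y$ vanishes outside $R$, so
$$by=\sum_{j\in C}(yA)_j\bar x_j\le\sum_{j\in C}c_j\bar x_j=b\bar y.$$

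Suppose $y^*$ is a common optimum. Then $b^ty^*\ge b^t\bar y$ for all $t$, while $by^*\le b\bar y$. Hence $\bar y$ is optimal for each $b^t$ with $t\in T$. Fix such a $t$, and let $(x,z)$ be optimal in (P) for $b^t$. By complementary slackness with $\bar y$, the vector $x$ vanishes outside $C$, the vector $z$ vanishes on $R$, and the constraints indexed by $R$ hold with equality. This gives a solution of (2.1) in which $\lambda$ is a unit vector. Since $|T|\ge2$, it is not a multiple of $(\bar x,\bar\lambda)$, a contradiction.

Now assume there is no obstruction, and let $c,d\ge0$. Choose optimal solutions $y$ of (D) and $(x,z)$ of (P) for $b=b^1+\dots+b^p$, and put $s=Ax+z-b$. With $\lambda=(1,\dots,1)$ we have a nonnegative solution of
$$Ax+z-s=\sum_t\lambda_tb^t.$$
Write it as a sum of nonzero vectors on extreme rays of the cone of all such solutions.

Let $u'=(x',z',s',\lambda')$ be a summand. Let $C$ and $T$ be the supports of $x'$ and $\lambda'$, and let $R=\{i\mid z_i'=s_i'=0\}$. Every real solution of (2.1) extends to a real solution of the larger system with support inside that of $u'$: for $i\notin R$ we solve equation $i$ for one of the variables $z_i,s_i$ that is positive in $u'$. The extension is a multiple of $u'$. As $(R,C,T)$ is not an obstruction, it follows that $|T|\le1$.

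Thus for every $t$ some summand has $T=\{t\}$. Dividing it by $\lambda'_t$ gives a feasible solution of (P) for $b^t$, whose variables and slacks vanish wherever those of $(x,z)$ do. It is therefore complementary to $y$, and $y$ is optimal for $b^t$. □

Suppose now that an obstruction exists. Choose one, $(R,C,T)$, with $|R|$ as small as possible, and let $u=(\bar x,\bar\lambda)$ be a positive solution. Since $|T|\ge2$, the set $R$ is not empty. The forms $f_i$ $(i\in R)$ are linearly independent, for a redundant equation could be deleted. So for each $h\in R$ the space
$$H_h=\{(x,\lambda)\mid f_i(x,\lambda)=0\text{ for all }i\in R\setminus\{h\}\}$$
has dimension two, and $f_h$ does not vanish identically on it.

**PROPERTY 2.3.** We have $|T|=2$. For each $h\in R$, the space $H_h$ contains a nonnegative vector with $\lambda=(1,0)$ and a nonnegative vector with $\lambda=(0,1)$.

PROOF. The nonnegative vectors of $H_h$ form a pointed two-dimensional cone with $u$ in its relative interior. Hence $u=u'+u''$, where $u'$ and $u''$ lie on its two extreme rays. If either had two positive $\lambda$-components, its support would give an obstruction with row set $R\setminus\{h\}$. So each has at most one. Since all $|T|\ge2$ components of $\bar\lambda$ are positive, $|T|=2$, and suitable multiples of $u'$ and $u''$ are the required vectors. □

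Together with Lemma 2.2 this gives a reduction to pairs.

**COROLLARY 2.4.** *Let $A$ be nonnegative. If every two of $b^1,\dots,b^p$ have a common optimum for all $c,d\ge0$, then so do all $p$ of them.* □

From here on $A$ is a (0,1)-matrix and $b^t$ is the incidence vector of $I_t$. Let $I,I'$ be the two sets indexed by $T$, and write $\alpha,\beta$ for their $\lambda$-variables. In the next three properties the rows are restricted to the columns of $C$.

A row $i\in R$ outside $I\cup I'$ would be zero, because $\bar x>0$, and then $f_i$ would be the zero form. So each row of $R$ is either *inner*, that is, in $I\cap I'$, or *outer*, that is, in exactly one of the two sets. There is an outer row, since otherwise $x=0$, $\alpha=1$, $\beta=-1$ would solve (2.1).

**PROPERTY 2.5.** Let $i\in Q\subseteq R$. Let $\ell,\ell'$ be distinct columns in which row $i$ has ones and all other rows of $Q$ have zeros. Then there is an $h\in R\setminus Q$ such that no nonzero vector of $H_h$ has $x_\ell=x_{\ell'}=0$.

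PROOF. The form $g=\bar x_{\ell'}x_\ell-\bar x_\ell x_{\ell'}$ vanishes at $u$, and hence at all solutions of (2.1). Therefore $g=\sum_{h\in R}\mu_hf_h$ for some numbers $\mu_h$.

Suppose $H_h$ contains a nonzero vector with $x_\ell=x_{\ell'}=0$. This vector and $u$ span $H_h$, so $g$ vanishes on $H_h$. On that space $g=\mu_hf_h$, and so $\mu_h=0$. If this happened for every $h\in R\setminus Q$, the coefficients of $x_\ell$ and $x_{\ell'}$ in $g$ would both be $\mu_i$. But one is positive and the other negative. □

**PROPERTY 2.6.** Every outer row has exactly one nonzero entry.

PROOF. Let $i\in I\setminus I'$, say. Its equation is $\sum_j a_{ij}x_j=\alpha$, so the row is not zero. Suppose it has ones in two columns $\ell,\ell'$. For each $h\ne i$, the nonnegative vector of $H_h$ with $(\alpha,\beta)=(0,1)$ vanishes at $\ell$ and $\ell'$. This contradicts Property 2.5 with $Q=\{i\}$. □

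Let $G$ be the graph on $C$ whose edges are the inner rows with exactly two ones. Fix an outer row $r$. By symmetry we may assume $r\in I\setminus I'$. Let $j_1$ be the column marked by $r$, and let $W$ be the vertex set of the component of $G$ containing $j_1$.

**PROPERTY 2.7.** Every inner row with a one in a column of $W$ is an edge of $G$.

PROOF. Let $i$ be such a row, and let $j_1,\dots,j_k$ be a shortest path in $G$ from $j_1$ to a column in which $i$ has a one. Row $i$ is zero in $j_1,\dots,j_{k-1}$, so it is not an edge of the path. Let $Q$ consist of $r$, $i$ and the edges of the path.

The equations of $r$ and of these edges force $x_{j_1},x_{j_2},\dots$ to take the values $\alpha,\beta,\alpha,\dots$. In particular $x_{j_k}<\alpha+\beta$ at $u$. Equation $i$ reads $\sum_j a_{ij}x_j=\alpha+\beta$, so row $i$ has a second one.

Suppose it has ones in two columns $\ell,\ell'$ other than $j_k$. These columns are off the path, so the other rows of $Q$ are zero there. Let $h\in R\setminus Q$. One of the two vectors of Property 2.3 satisfies $x_{j_k}=1=\alpha+\beta$. It is nonnegative and satisfies equation $i$, so it vanishes at $\ell$ and $\ell'$. This contradicts Property 2.5. □

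**THEOREM 2.8.** *For a (0,1)-matrix $A$ and a family $\mathcal F$ of sets of rows, the following are equivalent.*

1. *Algorithm L solves (D) for all $c,d\ge0$ and all $b\in K(\mathcal F)$.*
2. *$A$ is $\mathcal F$-greedy.*
3. *$A$ has no forbidden path (1.2) and no forbidden lasso (1.3).*

PROOF. The equivalence of 1 and 2 was noted after Algorithm L. By Lemma 2.2 it remains to show that there is an obstruction if and only if there is a forbidden submatrix.

Consider (2.1) for a forbidden submatrix that fits $I,I'$. We may assume that it has a mark in $I\setminus I'$. Along every walk from the marked vertex the equations force the values $\alpha,\beta,\alpha,\dots$. The second mark of a forbidden path, or the odd cycle of a lasso, then forces $\alpha=\beta$. So all unknowns are equal. The vector of ones is a solution, and we have an obstruction.

Conversely, take a smallest obstruction, with $G,r,j_1,W$ as above. If the component $W$ contains an odd cycle, then this cycle, a shortest path from it to $j_1$, and the mark $r$ form a forbidden lasso.

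Otherwise let $W_1,W_2$ be the colour classes of $W$, with $j_1\in W_1$. Suppose an outer row in $I\setminus I'$ marks a vertex of $W_2$, or an outer row in $I'\setminus I$ marks a vertex of $W_1$. This row, the row $r$, and a path between their vertices form a forbidden path.

In the remaining case all marks on $W_1$ lie in $I\setminus I'$ and all marks on $W_2$ lie in $I'\setminus I$. Let $R_W$ be the set of rows of $R$ with a one in $W$. By Properties 2.6 and 2.7 these rows are zero on $C\setminus W$. For any real $\alpha,\beta$, their equations have exactly one solution in the variables of $W$, namely $\alpha$ on $W_1$ and $\beta$ on $W_2$. The other equations do not involve these variables. Restriction is therefore a linear bijection from the solutions for $(R,C,T)$ to those for $(R\setminus R_W,C\setminus W,T)$. The latter triple is then an obstruction. Since $r\in R_W$, this contradicts the choice of $R$. □

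**EXAMPLE 2.9.** Let $I_t=\{1,\dots,t\}$, $t=1,\dots,n$. A $3\times2$ submatrix excluded in [8], with first row $i$, is a forbidden path for $I_i$ and $I_n$.

Conversely, take any forbidden submatrix. As the family is nested, the submatrix has an edge, and its edges precede its marks. So its first row is an edge. Each end of that edge meets a further edge or a mark, which does not meet the other end. These three rows, restricted to the two ends, form a submatrix excluded in [8]. Hence for this family Theorem 2.8 is Theorem 2.14 of [8]. □

**EXAMPLE 2.10.** Let $A$ be the vertex-edge incidence matrix of any graph. Every lasso has a column with three ones, so only (1.2) has to be excluded. For instance, if $I_2$ consists of all rows and $I_1$ of all but one, then $A$ is $\mathcal F$-greedy. It is not balanced unless the graph is bipartite. □

## 3. INTEGER SOLUTIONS AND RECOGNITION

In this section we determine when the common optimum can be chosen integer. The first lemma is due to BERGE [1]. We include a proof because it is a short consequence of Section 2.

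**LEMMA 3.1.** *If $B$ is balanced, then every vertex of $\{x\ge0\mid Bx\ge\mathbf 1\}$ is a (0,1)-vector.*

PROOF. The positive components $\bar x$ of a vertex satisfy $B'\bar x=\mathbf 1$ for some nonsingular submatrix $B'$. In particular they are at most one. Suppose $\bar x_j<1$. Append to $B'$ a row whose only one is in column $j$. Let $I$ consist of all rows of this matrix and $I'$ of the rows of $B'$.

System (2.1) becomes $B'x=(\alpha+\beta)\mathbf 1$, $x_j=\alpha$. Its solutions are the multiples of the positive vector $(\bar x,\bar x_j,1-\bar x_j)$. By Lemma 2.2 and Theorem 2.8 there is a forbidden submatrix. Only one row can be a mark, so it is a lasso. Its odd cycle lies in $B'$, a contradiction. □

Let $A_t$ be the submatrix formed by the rows of $I_t$. Fix $c\ge0$, and let $v_t(d)$ be the optimal value of (D) for the objective $b^t$ and the upper bounds $d$. A *cover* of $I_t$ is a pair of (0,1)-vectors $(x,z)$ with $Ax+z\ge b^t$. Appending unit columns preserves balancedness. So if $A_t$ is balanced, Lemma 3.1 and duality show that $v_t(d)$ is the least cost $cx+dz$ of a cover of $I_t$.

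The following algorithm lowers the upper bounds one by one until they form a solution. It evaluates only one objective at a time, and the rows may be in any order.

**ALGORITHM R**

```
begin y := d;  w_t := v_t(d) for t = 1,...,p;
      for i := 1 step 1 to n
      do y_i := 0;
         y_i := max { w_t - v_t(y) | t = 1,...,p }
      od
end
```

**EXAMPLE 3.2.** In Example 1.1 we have $b=b^1+b^2$ with $I_1=\{1,2,3\}$ and $I_2=\{1,\dots,7\}$. The rows of $I_1$ form a star centred at column 1. A forbidden path would therefore consist of a single edge $\{1,j\}$, and would need a row outside $I_1$ with a one in column 1 and a zero in column $j$. There is no such row.

Algorithm R starts with $(w_1,w_2)=(3,6)$ and proceeds as follows.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $v_1(y)$ with $y_i=0$ | 3 | 3 | 2 | 3 | 3 | 3 | 3 |
| $v_2(y)$ with $y_i=0$ | 5 | 5 | 5 | 6 | 5 | 5 | 5 |
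| new $y_i$ | 1 | 1 | 1 | 0 | 1 | 1 | 1 |

Column 1 covers $I_1$ at cost 3, and columns 2, 3, 4 cover $I_2$ at cost 6. The sum of these covers is a solution of (P) of cost $9=by$. □

**LEMMA 3.3.** *If $A$ is $\mathcal F$-greedy and every $A_t$ is balanced, then Algorithm R ends with a common optimum. It is integer if $c$ and $d$ are integer.*

PROOF. We show by induction that each iteration leaves $v_t(y)=w_t$ for all $t$. In iteration $i$, let $\varphi_t(\delta)$ be the value of $v_t$ when the $i$-th bound is $\delta$ and the other bounds are the current components of $y$. By the induction hypothesis $\varphi_t(d_i)=w_t$.

A cover remains a cover when $z_i$ is set to one. Hence the cheapest cover with $z_i=1$ costs $\varphi_t(0)+\delta$. The costs of covers with $z_i=0$ do not depend on $\delta$. It follows that
$$\varphi_t(\delta)=\min\{w_t,\ \varphi_t(0)+\delta\},\qquad 0\le\delta\le d_i.$$
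So the new $y_i$ is the least $\delta\in[0,d_i]$ that preserves all values $w_t$. This completes the induction.

Let $y$ be the final vector. Since $A$ is $\mathcal F$-greedy, there is a common optimum $y^*\le y$ for the upper bounds $y$. It attains every $w_t$, so it is also a common optimum for the bounds $d$. It satisfies the bounds of iteration $i$ with $\delta=y_i^*$, and so $y_i^*\ge y_i$ by the minimality of $y_i$. Hence $y=y^*$.

If $c,d$ are integer, then by induction all bounds and all costs of covers met by the algorithm are integer. □

**THEOREM 3.4.** *For a (0,1)-matrix $A$ and a family $\mathcal F$ of sets of rows, the following are equivalent.*

1. *For all integer $c,d\ge0$, problem (D) has an integer common optimum.*
2. *Every $A_t$ is balanced, and $A$ has no forbidden path (1.2).*

*If these hold, then (P) has an integer optimal solution for all $c,d\ge0$ and every integer $b\in K(\mathcal F)$.*

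PROOF. Assume 2. The cycle of a forbidden lasso would lie in some $A_t$. So $A$ is $\mathcal F$-greedy by Theorem 2.8, and Lemma 3.3 gives 1.

Assume 1. A forbidden path is an obstruction, so it is excluded by the last assertion of Lemma 2.2. Suppose $A_t$ has a cycle submatrix of odd order $k$. Let $d$ be the incidence vector of its rows, and put $c_j=1$ on its columns and $c_j=n$ elsewhere. Adding the constraints of its columns gives $v_t(d)\le k/2$, and $y=d/2$ attains this bound. No integer solution has this value. Thus 2 holds.

Finally let $b\in K(\mathcal F)$ be integer. By 1 and duality, every integer linear function with a finite minimum over the feasible region of (P) has an integer minimum. A pointed rational polyhedron with this property has integer vertices (EDMONDS & GILES [4]). □

The primal solution can also be written down. Assume the conditions of the theorem, let $b=\sum_t\lambda_tb^t$ with $\lambda\ge0$, and let $(x^t,z^t)$ be a cheapest cover of $I_t$. Then $\sum_t\lambda_t(x^t,z^t)$ is feasible, and its cost $\sum_t\lambda_tw_t$ is the value of the common optimum. So it is optimal, and it is integer if $\lambda$ is.

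Algorithm R evaluates the functions $v_t$ a total of $p(n+1)$ times. If each $A_t$ is totally balanced, it can be made greedy by its own permutation of the rows [8, Section 3]. Once these permutations are known, Algorithm R needs $O(pn^2m)$ additions, subtractions and comparisons, and the covers are found by Algorithms D and P of [8].

For a single demand vector we obtain the exact range of this level-by-level method on balanced matrices.

**COROLLARY 3.5.** *Let $A$ be balanced and let $b\ge0$ be a nonzero integer vector. The sum of cheapest covers of the sets $\{i\mid b_i\ge t\}$, $t=1,\dots,\max_i b_i$, is optimal in (P) for all $c,d\ge0$ if and only if $A$ has no marked path with an odd number of edges whose marks $r,r'$ satisfy*
$$0<b_r<b_i\quad\text{and}\quad 0<b_{r'}<b_i\qquad\text{for every edge } i \text{ of the path}.$$
*In that case (D) has an integer optimal solution for all integer $c,d\ge0$.*

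PROOF. Let $I_t=\{i\mid b_i\ge t\}$, so that $b=\sum_tb^t$. The paths described are precisely the forbidden paths of this nested family. The sum of the covers costs $\sum_t v_t(d)$, which is the optimal value of (D) if and only if a common optimum exists. Apply Theorems 2.8 and 3.4. □

Some condition on $b$ is needed even for integrality. For the matrix of Example 1.1 take $b=(1,1,1,2,0,0,0)$, $c=(2,1,1,1)$ and all $d_i=2$. Rows 4, 1, 2 and columns 2, 3 form a forbidden path. The solutions $x=\frac12(1,1,1,1)$, $z=0$ and $y=\frac12(1,1,1,1,0,0,0)$ show that the optimal value is $5/2$.

For recognition we use the theorem that balancedness of a (0,1)-matrix can be decided in polynomial time [2, 12], together with the familiar device of closing a path to an odd cycle.

**THEOREM 3.6.** *Given a (0,1)-matrix $A$ and the sets $I_1,\dots,I_p$, the conditions of Theorem 3.4 can be tested in time polynomial in $n$, $m$ and $p$.*

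PROOF. First test the matrices $A_t$. We may assume that all are balanced. For each pair $I,I'\in\mathcal F$ and each two rows $r,r'$ in their symmetric difference, take the submatrix with row set $(I\cap I')\cup\{r,r'\}$. We enlarge it to a matrix that is unbalanced if and only if there is a forbidden path for $I,I'$ with marks $r,r'$.

If $r,r'$ lie in the same set, append a column with ones in just these two rows. A forbidden path and the new column form an odd cycle. Conversely, the old columns form a submatrix of some $A_t$, so an odd cycle must use the new column. Deleting that column leaves a forbidden path.

If $r,r'$ lie in different sets, append a zero row $*$, and then two columns with ones in rows $\{r,*\}$ and $\{r',*\}$ respectively. Again a forbidden path closes to an odd cycle. Conversely, an odd cycle that uses the new row or a new column uses all three, and deleting them leaves a forbidden path. Any other odd cycle contains both $r$ and $r'$, since otherwise it lies in some $A_t$. These two rows cut it into two marked paths. One of them has an odd number of vertices and is forbidden.

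Altogether $O(p^2n^2)$ tests are made, on matrices of size at most $(n+1)\times(m+2)$. □

When some $A_t$ is unbalanced, Theorem 2.8 still characterizes the $\mathcal F$-greedy matrices, and a forbidden submatrix is a short certificate of failure. We do not know whether such a submatrix can be found in polynomial time in that case.
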